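\documentclass[a4paper,12pt]{article}
\usepackage[left=3cm,right=2.5cm,bottom=3.5cm,top=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tod}{\xrightarrow{d}}
\newcommand{\Multi}{\operatorname{Multi}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Validity of the constrained bootstrap for multinomial equivalence -- a convexity approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we give a short proof of the theorem of Bastian, Dette and Koletzko
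on the level and the consistency of the constrained bootstrap test for the
equivalence of two multinomial distributions. The centered bootstrap statistic is
a difference quotient of a norm, and therefore lies between two difference
quotients with a fixed step. This observation treats differentiable and
non-differentiable norms together, and no stochastic expansion of the bootstrap
statistic is required.
\end{abstract}

\section{Introduction}\label{sec1}

Equivalence tests for multinomial data have been studied by several authors
\citep[see][]{frey,wellek,ostr17,ostr18}. In the two-sample problem one observes
independent vectors $X\sim\Multi(n_1,p)$ and $Y\sim\Multi(n_2,q)$ with $k$
classes, chooses a norm on $\R^k$ and a margin $\epsilon>0$, and tests
\begin{equation}\label{hyp}
H_0:\|p-q\|\ge\epsilon\qquad\text{vs.}\qquad H_1:\|p-q\|<\epsilon .
\end{equation}
The constrained bootstrap calibrates such a test by resampling from an estimate
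that is forced to satisfy $H_0$. \citet{dette18} and \citet{bdkm} used it to
compare regression curves. It has also been applied to multi-regional trials by
\citet{dkb} and \citet{qing}, and to contingency tables, with differentiable
distances, by \citet{ostr26}. For the maximum norm and the $L^1$-norm its validity
is not obvious, because the ordinary bootstrap is inconsistent at points of
non-differentiability \citep{duembgen,fang}. Nevertheless,
\citet[Theorem~2.1]{bdk} showed that the constrained bootstrap test of \eqref{hyp}
is consistent and has asymptotic level $\alpha$, and that it attains this level at
all boundary points where the norm is differentiable.

Their proof, which is the only one known to us, expands both the constrained
estimator and the bootstrap estimator around the true parameter by the directional
delta method. The expansions are subtracted and compared by subadditivity. The
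resulting inequality has a stochastic remainder, and is transferred first to
conditional distribution functions and then to quantiles. Exactness of the level
needs a second argument, based on the delta method for the bootstrap. For the end
of that argument, and for consistency, the reader is referred to proofs in
\citet{dette18}.

\medskip
{\bf Our contribution:} We prove all parts of this theorem by a shorter and more
elementary argument. The centered and scaled bootstrap statistic is
\emph{exactly} of the form
\begin{equation}\label{dq}
D_t(x,h)=\frac{\|x+th\|-\|x\|}{t},\qquad t\ne0,\quad x,h\in\R^k,
\end{equation}
with a small step $t>0$. As $t\mapsto\|x+th\|$ is convex, $D_t$ is non-decreasing
in $t$, so that
\begin{equation}\label{sandwich}
D_{-s}(x,h)\le D_t(x,h)\le D_s(x,h),\qquad 0<t\le s .
\end{equation}
For fixed $s$ the two bounds are continuous functions of $(x,h)$, and the
continuous mapping theorem applies to them. The upper bound gives the level, and
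the lower bound gives its exactness in the differentiable case. Consistency of the
test follows from Chebyshev's inequality. There are no remainder terms to control,
and we need neither a delta method for the bootstrap nor a limit distribution of
the constrained estimator.

The tools are classical. Bounding a difference quotient by one with a fixed step
is the standard way to prove upper semicontinuity of the directional derivative of
a convex function \citep[Theorems~23.1 and~24.5]{rock}. \citet{duembgen} and
\citet{hong} enlarge the step in order to construct modified resampling schemes,
and \citet{hong} and \citet{fang} use convexity to control the size of one-sided
tests. Here the larger step occurs only in the analysis, and the test is
unchanged. Studying a bootstrap along deterministic parameter sequences is also a
standard device \citep[Chapter~15]{lr}, and our treatment of the constrained
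estimator is a likelihood comparison in the manner of \citet{wald}.

\section{Comparing two multinomial distributions in an arbitrary norm}\label{sec2}

Let $\Delta$ be the closed probability simplex in $\R^k$. We fix
$\alpha\in(0,1)$ and true parameters $p,q\in\Delta\cap(0,1)^k$, and write
$\theta=p-q$ and $d=\|\theta\|$. The $\alpha$-quantile of a real random variable
$V$ is denoted by $Q(V)=\inf\{x:\PP(V\le x)\ge\alpha\}$. Up to a factor depending
only on the data, the likelihood is
\[
L(a,b)=\prod_{i=1}^k a_i^{X_i}b_i^{Y_i},\qquad (a,b)\in\Delta^2 .
\]
Algorithm~\ref{alg} describes the test of \citet{bdk}. As in their theorem, we
work with the exact bootstrap quantile, which in practice is approximated by
simulation. The algorithm presupposes that $\|a-b\|=\epsilon$ for some
$(a,b)\in\Delta^2$. The maximum in Step~2 is then attained by compactness, and any
maximizer may be chosen.

\begin{algorithm}[H]
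\small
\caption{The constrained bootstrap test}\label{alg}
\begin{enumerate}
\item Put $\hat p=X/n_1$, $\hat q=Y/n_2$ and $\hat d=\|\hat p-\hat q\|$.
\item If $\hat d\ge\epsilon$, put $(\check p,\check q)=(\hat p,\hat q)$. Otherwise
let $(\check p,\check q)$ maximize $L(a,b)$ subject to $\|a-b\|=\epsilon$.
\item Given the data, let $X^*\sim\Multi(n_1,\check p)$ and
$Y^*\sim\Multi(n_2,\check q)$ be independent, and let $\hat q_\alpha^*$ be the
conditional $\alpha$-quantile of $\hat d^*=\|X^*/n_1-Y^*/n_2\|$.
\item Reject $H_0$ if $\hat d<\hat q_\alpha^*$.
\end{enumerate}
\end{algorithm}

Limits are taken along a sequence of sample sizes, indexed by $n$, such that
\begin{equation}\label{sizes}
n_1,n_2\to\infty,\qquad \frac{n_2}{n_1+n_2}\to\lambda\in[0,1].
\end{equation}
We put $m=n_1n_2/(n_1+n_2)$, so that $m\le\min(n_1,n_2)$ and $m\to\infty$. With
$\Sigma_a=\operatorname{diag}(a)-aa^\top$, the central limit theorem gives
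\[
\sqrt m\,(\hat p-\hat q-\theta)\tod Z\sim
N\big(0,\lambda\Sigma_p+(1-\lambda)\Sigma_q\big).
\]
By \eqref{sandwich} the limit $d'_\theta(h)=\lim_{t\downarrow0}D_t(\theta,h)$
exists and is finite. Since $|D_t(\theta,h)-D_t(\theta,h')|\le\|h-h'\|$, the
function $d'_\theta$ is continuous, and $D_{t_n}(\theta,h_n)\to d'_\theta(h)$
whenever $0<t_n\to0$ and $h_n\to h$. Thus every norm is directionally Hadamard
differentiable. It is Hadamard differentiable at $\theta$ if $d'_\theta$ is
linear. The extended continuous mapping theorem \citep[Theorem~18.11]{vdv} states
that $V_n\tod V$ implies $g_n(V_n)\tod g(V)$, provided that $g_n(h_n)\to g(h)$
whenever $h_n\to h$. It yields the usual limit
\begin{equation}\label{limit}
\sqrt m\,(\hat d-d)
=D_{1/\sqrt m}\big(\theta,\sqrt m\,(\hat p-\hat q-\theta)\big)
\tod T:=d'_\theta(Z).
\end{equation}

\begin{Thm}\label{main}
Let $\|\cdot\|$ be any norm on $\R^k$ and let \eqref{sizes} hold. In parts (a)
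and (c), suppose that $T$ has a continuous distribution function and that
$Q(T)<0$.
\begin{enumerate}
\item[(a)] If $d>\epsilon$, then $\PP(\hat d<\hat q^*_\alpha)\to0$. If
$d=\epsilon$, then $\limsup_{n}\PP(\hat d<\hat q^*_\alpha)\le\alpha$.
\item[(b)] If $d<\epsilon$, then $\PP(\hat d<\hat q^*_\alpha)\to1$.
\item[(c)] If $d=\epsilon$ and the norm is Hadamard differentiable at $\theta$,
then $\PP(\hat d<\hat q^*_\alpha)\to\alpha$.
\end{enumerate}
\end{Thm}

This contains Theorem~2.1 of \citet{bdk}. These authors normalize by
$\sqrt{n_1+n_2}$, which requires $0<\lambda<1$ and multiplies $T$ by
$(\lambda(1-\lambda))^{-1/2}$. The two assumptions on $T$ are not affected by this
factor.

\begin{ex}
The main applications in \citet{bdk} are the $L^1$-norm and the maximum norm. For
$\theta\ne0$ the respective limits are
\[
T=\sum_{i:\,\theta_i\ne0}\sgn(\theta_i)Z_i+\sum_{i:\,\theta_i=0}|Z_i|
\qquad\text{and}\qquad
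T=\max_{i:\,|\theta_i|=d}\sgn(\theta_i)Z_i .
\]
The first norm is differentiable at $\theta$ if no $\theta_i$ vanishes, and the
second if $|\theta_i|$ is maximal for only one index.
\end{ex}

\begin{Rem}
The continuity assumption holds automatically under $H_0$, for every norm. Indeed,
homogeneity of the norm gives $d'_\theta(h+r\theta)=d'_\theta(h)+rd$ for
$r\in\R$, and $d>0$. Hence a level set of $d'_\theta$ meets each line parallel to
$\theta$ in a single point. As $p$ and $q$ have positive entries, $Z$ has a density
on the hyperplane $\{h:\sum_ih_i=0\}$, which contains $\theta$. By Fubini's
theorem, $T$ has no atoms.
\end{Rem}

\section{Finite sample properties of the test}\label{sec3}

In this section we record three facts which hold for all sample sizes. For
$u=(a,b)\in\Delta^2$, take independent $X'\sim\Multi(n_1,a)$ and
$Y'\sim\Multi(n_2,b)$, and define
\[
Z_n(u)=\sqrt m\,\Big(\frac{X'}{n_1}-\frac{Y'}{n_2}-(a-b)\Big),\qquad
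c_n(u)=Q\Big(D_{1/\sqrt m}\big(a-b,Z_n(u)\big)\Big).
\]
Thus $c_n$ is a non-random function, and $c_n(u)$ is the $\alpha$-quantile of
$\sqrt m\,(\|X'/n_1-Y'/n_2\|-\|a-b\|)$.

First, since $\|\check p-\check q\|=\max(\hat d,\epsilon)$, we have
$\hat q^*_\alpha=\max(\hat d,\epsilon)+c_n(\check p,\check q)/\sqrt m$. With
$W_n=\sqrt m\,(\hat d-\epsilon)$ the decision rule therefore reads
\begin{equation}\label{rule}
\hat d<\hat q^*_\alpha\quad\Longleftrightarrow\quad
\min(W_n,0)<c_n(\check p,\check q).
\end{equation}

Second, $|D_t(x,h)|\le\|h\|$ and $\E\|Z_n(u)\|_2^2\le m/n_1+m/n_2=1$. As all norms
on $\R^k$ are equivalent, Chebyshev's inequality gives a constant $C$, depending
only on $\alpha$ and the norm, such that
\begin{equation}\label{bounded}
|c_n(u)|\le C\qquad\text{for all $n$ and all $u\in\Delta^2$.}
\end{equation}

Third, let $d=\epsilon$. Then $(p,q)$ satisfies the constraint, and so
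$L(\check p,\check q)\ge L(p,q)>0$ in both cases of Step~2. In terms of the
divergence $K(a,b)=\sum_ia_i\log(a_i/b_i)$, this says that
\[
n_1K(\hat p,\check p)+n_2K(\hat q,\check q)\le n_1K(\hat p,p)+n_2K(\hat q,q).
\]
On the left we use Pinsker's inequality $K(a,b)\ge\frac12\|a-b\|_1^2$. On the
right, $\log x\le x-1$ gives $n_1K(\hat p,p)\le n_1\sum_i(\hat p_i-p_i)^2/p_i$,
which has mean $k-1$, and likewise for the second sample. Hence
\begin{equation}\label{close}
\E\big(\|\check p-\hat p\|_1^2+\|\check q-\hat q\|_1^2\big)\le\frac{4(k-1)}{m}
\qquad\text{if }d=\epsilon .
\end{equation}

\section{Appendix: Proof of Theorem \ref{main}}\label{sec4}

We begin with a lemma on the function $c_n$. Put
\[
c_+=Q\big(d'_\theta(Z)\big)=Q(T),\qquad c_-=Q\big(-d'_\theta(-Z)\big),
\]
and note that $c_-=c_+$ if $d'_\theta$ is linear.

\begin{Lem}\label{key}
If $u_n=(a_n,b_n)\in\Delta^2$ is a non-random sequence converging to $(p,q)$, then
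\[
c_-\le\liminf_{n}c_n(u_n)\le\limsup_{n}c_n(u_n)\le c_+ .
\]
\end{Lem}

\begin{proof}
Under weak convergence, quantile functions converge at all continuity points of
the limiting quantile function \citep[Lemma~21.2]{vdv}. If $g$ is continuous, then
the support of $g(Z)$ is an interval, because that of $Z$ is connected. The
quantile function of $g(Z)$ therefore has no jumps, and
\begin{equation}\label{quant}
V_n\tod g(Z)\quad\Longrightarrow\quad Q(V_n)\to Q\big(g(Z)\big).
\end{equation}
The vector $Z_n(u_n)$ is a sum of independent centered vectors of Euclidean length
at most $\sqrt{2/m}$. Its covariance matrix
$\frac m{n_1}\Sigma_{a_n}+\frac m{n_2}\Sigma_{b_n}$ converges to that of $Z$. So
$Z_n(u_n)\tod Z$ by Lindeberg's central limit theorem.

Now fix $s>0$. As soon as $1/\sqrt m\le s$, inequality \eqref{sandwich} gives
\[
Q\Big(D_{-s}\big(a_n-b_n,Z_n(u_n)\big)\Big)\le c_n(u_n)\le
Q\Big(D_{s}\big(a_n-b_n,Z_n(u_n)\big)\Big).
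\]
By the continuous mapping theorem and \eqref{quant}, the two bounds converge to
$Q(D_{-s}(\theta,Z))$ and $Q(D_s(\theta,Z))$. As $s\downarrow0$ we have
$D_{\pm s}(\theta,Z)=\pm D_s(\theta,\pm Z)\to\pm d'_\theta(\pm Z)$ pointwise.
Hence these limits tend to $c_-$ and $c_+$, again by \eqref{quant}.
\end{proof}

\begin{proof}[Proof of part (b)]
If $d<\epsilon$, then $W_n\to-\infty$ in probability, and the claim follows from
\eqref{rule} and \eqref{bounded}.
\end{proof}

\begin{proof}[Proof of parts (a) and (c)]
Under $H_0$ we have $(\check p,\check q)\to(p,q)$ in probability. Indeed,
$(\hat p,\hat q)$ is consistent, and we use \eqref{close} if $d=\epsilon$ and
$\PP(\hat d\ge\epsilon)\to1$ if $d>\epsilon$.

Fix $0<\eta<-c_+$. There is a neighborhood of $(p,q)$ in $\Delta^2$ on which
$c_--\eta\le c_n\le c_++\eta$ for all large $n$, since otherwise we could select a
sequence contradicting Lemma~\ref{key}. Hence, with probability tending to one,
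\[
c_--\eta\le c_n(\check p,\check q)\le c_++\eta<0 .
\]
On this event, by \eqref{rule}, the test rejects if and only if
$W_n<c_n(\check p,\check q)$. Therefore
\[
\PP(W_n<c_--\eta)-o(1)\le\PP(\hat d<\hat q^*_\alpha)\le\PP(W_n<c_++\eta)+o(1).
\]
If $d>\epsilon$, then $W_n\to\infty$ in probability and the right-hand side tends
to $0$. If $d=\epsilon$, then $W_n\tod T$ by \eqref{limit}. The distribution
function $F$ of $T$ is continuous, so letting $n\to\infty$ and then
$\eta\downarrow0$ gives
\[
F(c_-)\le\liminf_n\PP(\hat d<\hat q^*_\alpha)
\le\limsup_n\PP(\hat d<\hat q^*_\alpha)\le F(c_+)=\alpha .
\]
This proves (a). It also proves (c), where $c_-=c_+$.
\end{proof}

\begin{Rem}
The proof uses only two properties of the constrained estimator: it satisfies
$\|\check p-\check q\|=\max(\hat d,\epsilon)$, and it is consistent under $H_0$,
at any rate. In contrast, the argument in the arXiv version of \citet{bdk} starts
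from the statement $\sqrt m\,(\check p-\check q-\theta)\tod Z$ (their (4.2), in our
normalization). This cannot hold for $d=\epsilon$: as
$\|\check p-\check q\|\ge d$, it would imply $T\ge0$ almost surely, contrary to
$Q(T)<0$. Their expansions need only tightness of this sequence, which follows
from \eqref{close}.
\end{Rem}

\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem[Bastian et~al.(2023a)]{bdk}
Bastian, P., Dette, H., and Koletzko, L. (2023a).
Testing equivalence of multinomial distributions -- a constrained bootstrap
approach. arXiv:2305.08609.

\bibitem[Bastian et~al.(2023b)]{bdkm}
Bastian, P., Dette, H., Koletzko, L., and M\"ollenhoff, K. (2023b).
Comparing regression curves -- an $L^1$-point of view. arXiv:2302.01121.

\bibitem[Dette et~al.(2024)]{dkb}
Dette, H., Koletzko, L., and Bretz, F. (2024).
Testing for similarity of dose response in multi-regional clinical trials.
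arXiv:2404.17682.

\bibitem[Dette et~al.(2018)]{dette18}
Dette, H., M\"ollenhoff, K., Volgushev, S., and Bretz, F. (2018).
Equivalence of regression curves.
{\em Journal of the American Statistical Association}, 113:711--729.

\bibitem[D\"umbgen(1993)]{duembgen}
D\"umbgen, L. (1993).
On nondifferentiable functions and the bootstrap.
{\em Probability Theory and Related Fields}, 95:125--140.

\bibitem[Fang and Santos(2019)]{fang}
Fang, Z. and Santos, A. (2019).
Inference on directionally differentiable functions.
{\em The Review of Economic Studies}, 86:377--412.

\bibitem[Frey(2009)]{frey}
Frey, J. (2009).
An exact multinomial test for equivalence.
{\em Canadian Journal of Statistics}, 37:47--59.

\bibitem[Hong and Li(2018)]{hong}
Hong, H. and Li, J. (2018).
The numerical delta method.
{\em Journal of Econometrics}, 206:379--394.

\bibitem[Lehmann and Romano(2005)]{lr}
Lehmann, E.~L. and Romano, J.~P. (2005).
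{\em Testing Statistical Hypotheses}. Third edition. Springer.

\bibitem[Ostrovski(2017)]{ostr17}
Ostrovski, V. (2017).
Testing equivalence of multinomial distributions.
{\em Statistics \& Probability Letters}, 124:77--82.

\bibitem[Ostrovski(2018)]{ostr18}
Ostrovski, V. (2018).
Testing equivalence to families of multinomial distributions with application to
the independence model.
{\em Statistics \& Probability Letters}, 139:61--66.

\bibitem[Ostrovski(2026)]{ostr26}
Ostrovski, V. (2026).
New equivalence tests for approximate independence in contingency tables.
arXiv:2607.11130.

\bibitem[Qing et~al.(2026)]{qing}
Qing, K., Ma, H., and Zhou, Y. (2026).
Equivalence testing of regional conditional average treatment effects in
multi-regional clinical trials. arXiv:2612.14323.

\bibitem[Rockafellar(1970)]{rock}
Rockafellar, R.~T. (1970).
{\em Convex Analysis}. Princeton University Press.

\bibitem[van~der Vaart(1998)]{vdv}
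van~der Vaart, A.~W. (1998).
{\em Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wald(1949)]{wald}
Wald, A. (1949).
Note on the consistency of the maximum likelihood estimate.
{\em The Annals of Mathematical Statistics}, 20:595--601.

\bibitem[Wellek(2010)]{wellek}
Wellek, S. (2010).
{\em Testing Statistical Hypotheses of Equivalence and Noninferiority}. CRC Press.

\end{thebibliography}

\end{document}
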